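# Sharp Competitive Ratios for Cloud and Edge Control with Bounded Prediction Errors and Capacity Headroom

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider fractional provisioning of virtual machines and servers in edge and core clouds by a controller that sees only predictions. Prices are known within a factor $\rho$, workloads are known within a factor $\sigma$, and each edge cloud may use at most $k$ core clouds. For $k=1$ we find the optimal competitive ratio exactly. It grows like $\sigma\sqrt{\rho/2}$. For $k\ge2$ we find it within an additive $O(\sigma)$, uniformly in $k$ and $\rho$. Its main terms are $\sigma[(1-1/k)\rho+\ln(1+k/\rho)]$. When $k\ge2$ and $\sigma>1$, we assume that the caps leave headroom for the workload error, and we show that without this assumption no finite ratio exists. Our algorithm is deterministic, uses no look-ahead, and has a ratio independent of the network size and of the magnitudes of the caps and prices. The lower bounds allow randomization and any fixed prediction window.**

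## I. Introduction

A distributed cloud service processes each request at an edge cloud and then at an eligible core cloud. Both sites need virtual machines (VMs), and the VMs need servers. Running these resources costs money, and so does starting them. The operator must decide what to keep running when prices and workloads are known only approximately.

Jiao, Tulino, Llorca, Jin, Sala and Li [1] modeled this problem with predictions lying between $\delta_l$ and $\delta_u$ times the true values. For operating prices much smaller than reconfiguration prices, they state that their Regularization-Assisted Control (RAC) algorithm has competitive ratio

$$\Big(1+k(Y+\varepsilon)\ln(1+Y/\varepsilon)\Big)\rho^2,\qquad \rho=\delta_u/\delta_l .$$

Here $k$ bounds the number of core clouds available to an edge cloud, $Y$ is the largest resource cap, and $\varepsilon>0$ is a parameter. Later work on related covering problems exploits look-ahead [3] or removes dependence on scale [4], but assumes exact inputs.

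We determine how the best possible ratio depends on the errors. In the setting of [1], prices and workloads have the same error $\rho$, and our results read as follows.

- For $k=1$, the optimal ratio is exactly $\rho R_1(\rho)$, where $R_1(\rho)$ solves an explicit equation. It is $e/(e-1)$ at $\rho=1$ and grows like $\rho^{3/2}/\sqrt2$. No condition on caps or prices is needed.
- For $k\ge2$, on instances with headroom, it is $\rho[(1-1/k)\rho+\ln(1+k/\rho)+\cdots]$. We determine the bracket within an absolute additive constant.

Headroom replaces the small-price condition of [1]. Section II-B shows that small prices alone cannot give a finite ratio when $k\ge2$.

Our algorithm splits each cloud's allocation into levels, releases each level at a rate adapted to the price error, and restores feasibility along a chain of minimum cuts. The lower bound adds core clouds one at a time. Both arguments reduce to one-dimensional integrals, and the two integrals nearly agree.

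## II. Model Formulation

### A. Models

We use the model of [1] with condensed notation.

**Clouds and Links:** The edge clouds form a set $\mathcal I$, the core clouds form a set $\mathcal J$, and $\mathcal V=\mathcal I\cup\mathcal J$. Edge cloud $i$ may use the core clouds in $\mathcal J_i$, where $|\mathcal J_i|\le k$. A pair $a=(i,j)$ with $j\in\mathcal J_i$ is a *link*. The workload of $i$ in slot $t$ is $\lambda_{it}\ge0$.

**Resources and Prices:** Resource $\ell=1$ is VMs and resource $\ell=2$ is servers. At cloud $v$, resource $\ell$ has operating price $c^\ell_{vt}\ge0$, reconfiguration price $d^\ell_v>0$, and a cap $Y^\ell_{va}$ for each incident link $a$. Let $U_a$ be the least of the four caps of link $a$, and let $U_v=\sum_{a\ni v}U_a$. Inputs are feasible, that is, $\lambda_{it}\le U_i$.

**Predictions:** Predicted operating prices satisfy $\delta_lc\le\hat c\le\delta_uc$, and predicted workloads satisfy $\delta'_l\lambda\le\hat\lambda\le\delta'_u\lambda$, for known positive constants. Put $\rho=\delta_u/\delta_l$ and $\sigma=\delta'_u/\delta'_l$. In [1], $\sigma=\rho$. The estimates $\underline c=\hat c/\delta_u$ and $\bar\lambda_{it}=\min\{\hat\lambda_{it}/\delta'_l,U_i\}$ satisfy

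$$\underline c\le c\le\rho\underline c,\qquad \lambda\le\bar\lambda\le\sigma\lambda .$$

**Online Algorithms:** In slot $t$ an algorithm knows the static data and the predictions up to slot $t+w$, for a fixed $w\ge0$. Like RAC, it does not see the true time-varying inputs. It must be feasible for every input consistent with the predictions, almost surely if it is randomized. Since $\bar\lambda$ is such a workload, it must serve $\bar\lambda$.

### B. Problem Formulation

Let $s_{at}$ be the workload on link $a$, and let $y^\ell_{vat}$ be the amount of resource $\ell$ that cloud $v$ assigns to it. The *totals* are $y^\ell_{vt}=\sum_{a\ni v}y^\ell_{vat}$, with $y^\ell_{v0}=0$. All variables are real. The problem is

$$
\begin{aligned}
\min\quad & P=\sum_{t,v,\ell}\Big[c^\ell_{vt}y^\ell_{vt}+d^\ell_v\big(y^\ell_{vt}-y^\ell_{v,t-1}\big)^+\Big]\\
\text{s.t.}\quad & 0\le s_{at}\le y^1_{vat}\le y^2_{vat},\quad y^\ell_{vat}\le Y^\ell_{va} &&\forall a,\ v\in a,\ \ell,\ t,\\
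& \textstyle\sum_{a\ni i}s_{at}\ge\lambda_{it} &&\forall i,\ t.
\end{aligned}
$$

Let $P_{opt}$ be its optimum. An algorithm has ratio $r$ if its expected cost is always at most $rP_{opt}$. Let $P_{safe}$ be the optimum with the true prices and the workloads $\bar\lambda$. Every online algorithm pays at least $P_{safe}$.

**Lemma 1.** *Suppose that in every slot $0\le s_a\le U_a$ and $\sum_{a\ni v}s_a\le\tilde y^1_v\le\tilde y^2_v$. Then $s$ is supported by an allocation that respects the caps and costs at most $P$ evaluated at the totals $\tilde y$.*

*Proof.* At cloud $v$, start from the values $s_a$ and raise them toward $U_a$. Take the VM allocation when their sum reaches $\min\{\tilde y^1_v,U_v\}$, and the server allocation when it reaches $\min\{\tilde y^2_v,U_v\}$. Truncation at the constant $U_v$ increases neither kind of cost. ∎

An instance has **headroom** if some optimal solution satisfies $\min\{\sigma s_{ijt},\bar\lambda_{it}\}\le U_{ij}$ for all links and slots. This is automatic if $k=1$ or $\sigma=1$. It also holds if an optimal solution uses at most a $1/\sigma$ fraction of each link.

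**Lemma 2.** *With headroom, $P_{safe}\le\sigma P_{opt}$.*

*Proof.* The routing $\min\{\sigma s_{ijt},\bar\lambda_{it}\}$ serves $\bar\lambda$. Apply Lemma 1 with $\sigma$ times the optimal totals. ∎

*Remark.* Some assumption is necessary when $k\ge2$ and $\sigma>1$. Take one slot, one edge cloud, two core clouds, unit caps and zero operating prices. Let every reconfiguration price be 1, except for a price $M\ge1$ on VMs at the second core cloud. If $\lambda=1$ and $\bar\lambda=\min\{\sigma,2\}$, then $P_{opt}=4$ while $P_{safe}\ge(\bar\lambda-1)M$. In particular, the last inequality of [1, Theorem 4] needs more than its small-price condition.

## III. Algorithm and Analysis

### A. Main Result

For $R>1$ define

$$G(R)=1+\rho\int_0^1\frac{p\,dp}{R-p}=1+\rho\Big(R\ln\frac R{R-1}-1\Big).$$

This function decreases from $\infty$ to $1$, so $G(R)=R$ has a unique root $R_1(\rho)$. The integral lies between $1/(2R)$ and $1/(2(R-1))$, which gives

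$$\sqrt{\rho/2}\le R_1(\rho)\le1+\sqrt{\rho/2}.$$

Also define

$$\rho_k=\rho-\frac{\rho-1}k,\qquad L=\ln\Big(1+\frac k\rho\Big),\qquad H=L+\ln(1+L)+\ln\min\{\rho,1+L\}.$$

**Theorem 1.** *Fix $k\ge1$, $\rho,\sigma\ge1$ and $w\ge0$. Let $r^*$ be the infimum of the ratios that randomized online algorithms attain over all instances with headroom.*

1. *If $k=1$, then $r^*=\sigma R_1(\rho)$.*
2. *If $k\ge2$, then $|r^*/\sigma-\rho_k-H|\le C$.*
3. *If $2\le k\le\rho$, then $\rho_k\le r^*/\sigma\le\rho_k+Ck/\rho$.*

*Here $C$ is an absolute constant. A deterministic algorithm with $w=0$ attains all the upper bounds.*

For exact predictions and $k\ge2$, this gives $\ln k+\ln\ln k+O(1)$ with no assumption on the caps. The proof is completed in Section IV-D.

### B. Level-Regularized Control

**Parameters:** For $R>0$ let

$$q(p)=\frac{\rho p}{R+(\rho-1)p},\qquad\text{so that}\qquad Rq(p)=\rho p-\frac{\rho(\rho-1)p^2}{R+(\rho-1)p}.\tag{1}$$

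Take $\alpha,\beta\ge0$ and $\bar p\ge1$ with $k\alpha+\beta=1$ and $\alpha+\beta\bar p=1$. If $\beta>0$, the last equation determines $\bar p$, and $1\le\bar p\le1/\beta$ holds automatically. We call $R$ *admissible* if these numbers can be chosen so that

$$f(p):=R\big(\alpha+\beta p-q(p)\big)>0\ \text{ on }[0,\bar p],\qquad \tau:=\int_0^{\bar p}\frac{dp}{f(p)}\le1 .$$

Then $q(\bar p)<1$, which means $\bar p<R$. Let $\phi:[0,\tau]\to[0,\bar p]$ be the increasing bijection with $\phi'=f(\phi)$, and put $\nu(\xi)=1+(\rho-1)\phi(\xi)/R$.

**State:** For every cloud $v$ and level $u>0$, the algorithm keeps a pair $\xi_v(u)$ in $\Xi=\{0\le\xi^1\le\xi^2\le\tau\}$, initially zero. Its totals are

$$\tilde y^\ell_v=\int_0^\infty\phi\big(\xi^\ell_v(u)\big)\,du .$$

We now drop the index $t$, and a subscript "$-$" denotes the previous slot. Given a *subsidy* $\pi=\pi_v(u)\ge0$, the new pair is the unique minimizer over $\Xi$ of the strongly convex function

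$$\sum_{\ell}\Big[\frac{d^\ell_v}2(\xi^\ell-\xi^\ell_-)^2+\underline c^\ell_v\int_0^{\xi^\ell}\nu\Big]-\pi\xi^1 .\tag{2}$$

**Cuts:** For $S\subseteq\mathcal V$ define

$$b_i(S)=\Big(\bar\lambda_i-\sum_{j\in\mathcal J_i\setminus S}U_{ij}\Big)^+,\qquad g(S)=\sum_{i\in S\cap\mathcal I}\bar\lambda_i+\sum_{i\in\mathcal I}b_i(S).$$

Thus $g(S)$ is the number of VMs that the clouds of $S$ must supply. Put

$$\Lambda_v(S)=\begin{cases}\bar\lambda_v,&v\in S\cap\mathcal I,\\ \sum_{i:\,v\in\mathcal J_i}b_i(S),&v\in S\cap\mathcal J,\\ 0,&v\notin S.\end{cases}$$

The *deficit* of $S$ is $D(S)=g(S)-\sum_{v\in S}\tilde y^1_v$. It depends on the subsidies through (2).

In each slot, Level-Regularized Control (LRC) takes three steps.

- **Step 1:** Set all subsidies to zero, and choose a set $S$ that maximizes $D$.
- **Step 2:** While $S\ne\emptyset$, run the following stage. Raise $\pi_v(u)$ at unit rate for all $v$ and $u\le\Lambda_v(S)$. Stop as soon as a proper subset $S'\subset S$ has $D(S')\ge D(S)$. Let $\theta_S\ge0$ be the duration of the stage, and replace $S$ by $S'$.
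- **Step 3:** Route $\bar\lambda$ within the totals $\tilde y^1$, and allocate resources by Lemma 1.

There are at most $|\mathcal V|$ stages. Hence the states are step functions of bounded support, and a slot adds at most $|\mathcal V|$ breakpoints per cloud.

### C. Competitive Analysis

We prove the chain

$$P(\mathrm{LRC})\le R\,P_{safe}\le\sigma R\,P_{opt}.$$

The second inequality is Lemma 2. The first holds on every instance.

*1) Properties of the Cuts:* The parameter $k$ enters the analysis through part (c) of the next lemma.

**Lemma 3.**

*(a) The function $g$ is supermodular, and $g(\emptyset)=0$.*

*(b) If $D(S)\le0$ for all $S$, some routing serves $\bar\lambda$ with $s_a\le U_a$ and $\sum_{a\ni v}s_a\le\tilde y^1_v$.*

*(c) $g(S)\le\sum_v\Lambda_v(S)\le k\,g(S)$.*

*(d) The totals $y$ of any feasible allocation serving $\bar\lambda$ satisfy $\sum_v\min\{y^1_v,\Lambda_v(S)\}\ge g(S)$.*

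*Proof.* (a) Each $b_i$ is a convex function of the nonnegative additive set function $\sum_{j\in\mathcal J_i\cap S}U_{ij}$, so it is supermodular. Since $\bar\lambda_i\le U_i$, it vanishes when $\mathcal J_i\cap S=\emptyset$.

(b) Give edge cloud $i$ supply $\bar\lambda_i$, link $a$ capacity $U_a$, and core cloud $j$ an arc of capacity $\tilde y^1_j$ to a sink. Among the cuts whose source side contains exactly the core clouds $S\subseteq\mathcal J$, the least capacity is

$$\sum_i\min\Big\{\bar\lambda_i,\sum_{j\in\mathcal J_i\setminus S}U_{ij}\Big\}+\sum_{j\in S}\tilde y^1_j=\sum_i\bar\lambda_i-D(S).$$

By the max-flow min-cut theorem, all the supply can be routed. Finally, $D(\{i\})\le0$ gives $\tilde y^1_i\ge\bar\lambda_i$.

(c) Each positive $b_i(S)$ is counted $|\mathcal J_i\cap S|\in[1,k]$ times.

(d) The routing satisfies $\sum_{j\in\mathcal J_i\cap S}s_{ij}\ge b_i(S)$, and therefore $\sum_{j\in\mathcal J_i\cap S}\min\{s_{ij},b_i(S)\}\ge b_i(S)$. Sum over $i$. The terms belonging to core cloud $j$ add up to at most $\min\{y^1_j,\Lambda_j(S)\}$. For edge clouds, use $y^1_i\ge\bar\lambda_i$. ∎

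*2) Feasibility:* Step 2 removes every deficit and leaves the subsidized sets tight.

**Lemma 4.** *Every stage ends. After Step 2, $D(A)\le0$ for all $A$, and $D(S)=0$ for every set $S$ used in a stage.*

*Proof.* The minimizer of (2) is continuous in $\pi$, and it equals $(\tau,\tau)$ once $\pi\ge\sum_\ell(d^\ell_v\tau+\underline c^\ell_v\nu(\tau))$. A long enough stage would thus give $\sum_{v\in S}\tilde y^1_v\ge\bar p\sum_v\Lambda_v(S)\ge g(S)$. This means $D(S)\le D(\emptyset)$, so the stage ends.

We claim that the current set $S$ always maximizes $D$. For $A\supseteq S$, the difference $D(A)-D(S)$ is constant during the stage, so it stays nonpositive. For $A\subseteq S$, it stays nonpositive by continuity and the stopping rule. For general $A$, supermodularity gives

$$D(A)\le D(A\cap S)+D(A\cup S)-D(S)\le D(S).$$

When the stage ends, $S'$ ties with $S$ and is also a maximizer. Earlier sets contain the current one, so they remain tied with it. The last set is $\emptyset$, whose deficit is zero. ∎

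*3) One Level:* Fix a cloud and a level, and write $p^\ell=\phi(\xi^\ell)$. For $o\in\{0,1\}^2$ with $o^1\le o^2$, define

$$\Phi(\xi,o)=R\sum_\ell d^\ell\Big[\int_0^{\xi^\ell}q(\phi)+o^\ell(\tau-\xi^\ell)\Big]\ge0 .$$

**Lemma 5.** *For any such $o_-$ and $o$, and all true prices $c^\ell\in[\underline c^\ell,\rho\underline c^\ell]$,*

$$
\begin{aligned}
&\sum_\ell\big[c^\ell p^\ell+d^\ell(p^\ell-p^\ell_-)^+\big]+\Phi(\xi,o)-\Phi(\xi_-,o_-)\\
&\qquad\le R\sum_\ell\big[c^\ell o^\ell+d^\ell(o^\ell-o^\ell_-)^+\big]+R\pi(\alpha+\beta p^1-o^1).
\end{aligned}
$$

*Proof.* First change $o_-$ to $o$. Since $\tau\le1$, this raises $\Phi$ by at most $R\sum_\ell d^\ell(o^\ell-o^\ell_-)^+$.

Now change $\xi_-$ to $\xi$, and let $\Delta^\ell=\xi^\ell-\xi^\ell_-$. Call resource $\ell$ *rising* if $\Delta^\ell>0$ or $\xi^\ell=\tau$. Put $\gamma^\ell=\alpha+\beta p^\ell$ if it is rising, and $\gamma^\ell=q(p^\ell)$ otherwise. In both cases

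$$q(p^\ell)\le\gamma^\ell\le\alpha+\beta p^\ell .$$

We have $\phi'+Rq(\phi)=R(\alpha+\beta\phi)$, and both $\phi$ and $q$ are increasing. So, whether $\xi^\ell$ moves up or down,

$$(p^\ell-p^\ell_-)^++R\int_{\xi^\ell_-}^{\xi^\ell}q(\phi)\le R\gamma^\ell\Delta^\ell .$$

The reconfiguration cost plus this second change of $\Phi$ is therefore at most

$$R\sum_\ell d^\ell\Delta^\ell(\gamma^\ell-o^\ell).\tag{3}$$

Let $\mu_0,\mu_1,\mu_2\ge0$ be the multipliers of the constraints $\xi^1\ge0$, $\xi^1\le\xi^2$ and $\xi^2\le\tau$. The optimality conditions for (2) are

$$d^1\Delta^1=\pi-\underline c^1\nu(\xi^1)+\mu_0-\mu_1,\qquad d^2\Delta^2=-\underline c^2\nu(\xi^2)+\mu_1-\mu_2 .$$

Substitute them into (3). The multipliers contribute $R$ times

$$\mu_0(\gamma^1-o^1)+\mu_1\big[(\gamma^2-\gamma^1)-(o^2-o^1)\big]+\mu_2(o^2-\gamma^2).$$

Each term is nonpositive:

- If $\mu_0>0$, then $\xi^1=0$ and $\gamma^1=0$.
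- If $\mu_1>0$, then $\xi^1=\xi^2$ and $\Delta^1\ge\Delta^2$. So resource 1 is rising whenever resource 2 is, and $\gamma^1\ge\gamma^2$.
- If $\mu_2>0$, then $\xi^2=\tau$ and $\gamma^2=\alpha+\beta\bar p=1$.

The subsidy contributes at most $R\pi(\alpha+\beta p^1-o^1)$.

It remains to combine the price terms with the operating cost. For either resource, $R\nu=R+(\rho-1)p$ and $R\nu q(p)=\rho p$. Hence

$$cp-\underline cR\nu(\gamma-o)\le\begin{cases}cp-\rho\underline c\,p\le0,&o=0,\\ cp+\underline c(R-p)\le Rc,&o=1,\end{cases}$$

where the last step uses $p\le\bar p<R$. ∎

*4) Bounding:* We now add up the levels.

**Theorem 2.** *If $R$ is admissible, then LRC is feasible and $P(\mathrm{LRC})\le RP_{safe}$ on every instance, with or without headroom.*

*Proof.* Feasibility follows from Lemmas 4, 3(b) and 1. Let $y$ be the totals of a solution of cost $P_{safe}$, and set $o^\ell_v(u)=\mathbf 1[u\le y^\ell_v]$. Integrate Lemma 5 over $u$ and sum over $v$. The subsidy terms give $R$ times

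$$\sum_S\theta_S\sum_v\int_0^{\Lambda_v(S)}(\alpha+\beta p^1_v-o^1_v)\,du\le\sum_S\theta_S\,(k\alpha+\beta-1)\,g(S)=0 .$$

The three parts of the integrand are bounded by Lemma 3(c), Lemma 4 and Lemma 3(d), respectively.

Now sum over time. The potential starts at zero and is nonnegative. The cost terms on the right of Lemma 5 add up to $RP_{safe}$. Those on the left add up to at least the cost of $\tilde y$, and hence to at least $P(\mathrm{LRC})$. ∎

*Remark.* A full level supplies $\bar p$ units, which can exceed one. This surplus makes the $\mu_2$ term nonpositive in Lemma 5, so the cuts of Lemma 3 remain usable when some levels are full.

*5) Choosing the Parameters:* For $E>0$ define

$$K(E)=(\rho+E)\,e^E/E^2 .$$

**Lemma 6.** *The following values of $R$ are admissible:*

*(a) $R_1(\rho)$, if $k=1$;*

*(b) $\rho+E+1$, if $E\ge3$ and $K(E)\ge9k$;*

*(c) some value $\rho_k+O(k/\rho)$, if $2\le k\le\rho$.*

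*Proof.* (a) Take $\alpha=1$, $\beta=0$ and $\bar p=1$. Then $R/f(p)=1+\rho p/(R-p)$, so $\tau=G(R)/R=1$.

(b) Take $\alpha=1/(kR)$ and $\beta=1-1/R$. Then $\bar p\le2$ and $(\rho-1)\bar p\le R$. With $m=\rho(\rho-1)/R$, identity (1) gives

$$f(p)\ge 1/k+Ep+mp^2/2 .$$

Split the integral at $p_0=E/(\rho+E)$:

$$\tau\le\int_0^{p_0}\frac{dp}{1/k+Ep}+\int_{p_0}^2\frac{dp}{Ep+mp^2/2}=\frac1E\ln\Big(1+\frac{ke^E}{K(E)}\Big)+\frac1E\ln\frac{2(\rho+E)+m}{E+m}.$$

Since $(\rho-E-2)R\le\rho(\rho-1)$, we have $\rho\le m+2E$. The argument of the last logarithm is thus at most 6. Hence $\tau\le E^{-1}\ln(6+\frac23e^E)\le1$.

(c) Let $\eta=384\pi^2k/\rho$, where $\pi=3.14\ldots$ in this proof. If $\eta>\rho$, then $k\le\rho<384\pi^2$, and (b) with an absolute constant $E$ suffices. Otherwise take

$$R=\rho_k+\eta,\qquad\beta=\frac{\rho R}{(\rho+\eta)^2},\qquad\alpha=\frac{1-\beta}k .$$

Then $(\rho+\eta)/2\le R\le\rho+\eta\le2\rho$. So $1/4\le\beta<1$ and $\bar p\le4$. Using $R+(\rho-1)/k=\rho+\eta$ and $\beta=q'(1/k)$, we obtain on $[0,\bar p]$

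$$\frac{f(p)}R=\frac{\eta}{k(\rho+\eta)}+\frac{\beta(\rho-1)(p-1/k)^2}{R+(\rho-1)p}\ge\frac\eta{2k\rho}+\frac{(p-1/k)^2}{48}.$$

Integrating the reciprocal of the last expression over the real line gives $R\tau\le\pi\sqrt{96k\rho/\eta}=\rho/2\le R$. ∎

## IV. Lower Bounds

### A. Reduction to a Star

In the *star problem* with $n$ clouds, one chooses $y_t\in[0,1]^n$ with $\sum_jy_{jt}\ge\bar\lambda_t$, where $\bar\lambda_t\in\{0,1\}$ and $y_0=0$. The cost is

$$\sum_{t,j}\big[c_{jt}y_{jt}+d_j(y_{jt}-y_{j,t-1})^+\big],\qquad \underline c_{jt}\in\{0,1\},\quad \underline c_{jt}\le c_{jt}\le\rho\underline c_{jt}.$$

A *simple* algorithm is deterministic, sees only $\underline c$ and $\bar\lambda$, and has no look-ahead. Write ALG for its cost and OPT for the offline optimum.

Call $r>0$ **$n$-forced** if there are $d_1,\dots,d_n>0$ with the following property. For every $B$ there is a $T$ such that every simple algorithm has a $T$-slot instance with $\mathrm{ALG}\ge r\,\mathrm{OPT}+B$. Shorter instances can be padded with *empty* slots, whose prices and workload are zero.

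**Lemma 7.** *If $r$ is $n$-forced for some $n\le k$, then $r^*\ge\sigma r$.*

*Proof.* Take one edge cloud, $n$ core clouds and unit caps. Give the core VMs the prices of the star problem. Give all other resources operating price 0 and reconfiguration price 1. Let the true workload be $\bar\lambda/\sigma$, and insert $w$ empty slots after every slot. These instances have headroom because $\bar\lambda\le1$.

Given an online algorithm, its expected core VM totals in the original slots define a simple algorithm. Convexity and subadditivity of $(\cdot)^+$ give $\mathbb E[P]\ge\mathrm{ALG}$.

Offline, scale the star optimum by $1/\sigma$, keep it through the empty slots, and hold all other resources at their caps. This gives $P_{opt}\le\mathrm{OPT}/\sigma+3n$. So some instance has $\mathbb E[P]\ge\sigma r(P_{opt}-3n)+B$, and $B$ is arbitrary. ∎

### B. Two Direct Constructions

**Lemma 8.** *Every positive $r<\rho_n=\rho-(\rho-1)/n$ is $n$-forced.*

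*Proof.* Set every $d_j$, $\underline c_{jt}$ and $\bar\lambda_t$ to 1. Give true price 1 to a cloud that minimizes $\sum_ty_{jt}$, and true price $\rho$ to the others. Then $\mathrm{ALG}\ge\rho_nT$ and $\mathrm{OPT}\le T+1$. ∎

**Lemma 9.** *Every $R\in(1,R_1(\rho))$ is $1$-forced.*

*Proof.* Let the reconfiguration price be a large integer $d$, and measure costs in units of $d$. Put $h=1/d$ and $m_0=\lfloor d\ln\frac R{R-1}\rfloor$.

A *busy* slot has workload 1 and price 0. An *idle* slot has workload 0 and $\underline c=1$. After one busy slot we repeat cycles, each consisting of some idle slots and then a busy slot. Within a cycle, let $x_m$ be the algorithm's holding in the $m$th idle slot if the idle period lasts that long, and let $I_m=h\sum_{i=1}^mx_i$.

Suppose that $I_m+1-x_m\ge Rmh+h$ for some $1\le m\le m_0$. Then use $m$ idle slots of true price 1. The algorithm pays at least $Rmh+h$, while keeping the VM costs $mh$.

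Otherwise, $(1-h)x_m>1-h+I_{m-1}-Rmh$ for all these $m$. Induction gives

$$x_m\ge R-(R-1+h)(1-h)^{-m}.$$

As $d\to\infty$, this yields

$$I_{m_0}\ge\int_0^{\ln\frac R{R-1}}\big(R-(R-1)e^z\big)\,dz-o(1)=R\ln\frac R{R-1}-1-o(1).$$

Use $m_0+d$ idle slots of true price $\rho$. If $x$ is the least holding in the last $d$ of them, those slots cost at least $x$ and the return to 1 costs at least $1-x$. The algorithm thus pays at least $\rho I_{m_0}+1\ge G(R)-o(1)$. This exceeds $R+h$ for large $d$, because $G(R)>R$. Releasing and restarting the VM costs 1.

In both cases the cycle has bounded length, and the algorithm pays at least $h$ more than $R$ times the offline cost. Enough cycles give any $B$. ∎

### C. Adding One Core Cloud

**Lemma 10.** *Let $r$ be $n$-forced, let $R>0$, and define $q$ by (1). Suppose a polynomial $F$ is positive on $[0,1]$ and satisfies*

$$F(p)\ge R-r(1-p)-Rq(p)\ \text{ on }[0,1],\qquad\int_0^1\frac{dp}{F(p)}>1 .$$

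*Then every positive $R'<R$ is $(n+1)$-forced.*

*Proof.* By the integral condition, there is an increasing $\psi:[0,1]\to(0,1)$ with $\psi'=F(\psi)$. For the $n$ old clouds, let $T_0$ be the horizon corresponding to $B=r+\sum_{j\le n}d_j$. Holding one unit at cloud 1 for $T_0$ slots costs at most $M=d_1+\rho T_0$.

Add a cloud with a large reconfiguration price $d$, and fix a simple algorithm. Constants in $O(\cdot)$ below do not depend on $d$, on the algorithm, or on the number $N$ of rounds.

*1) The rounds.* The adversary keeps a number $\xi\in[0,1]$, initially 0. At the start of a round, let $p=\psi(\xi)$ and let $x$ be the algorithm's holding at the new cloud.

If $x>p$, play a **price round**. This is one slot with workload 0, in which $\underline c=1$ at the new cloud and all other prices are 0. Its true price $\kappa\in\{1,\rho\}$ is chosen later. Put $h=1/d$ and $\nu=1+(\rho-1)p/R$, and replace $\xi$ by $(\xi-h\nu)^+$.

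If $x\le p$, play a **load round** of $T_0$ slots, in which the new cloud has price 0. Let $z_t$ be the total upward movement at the new cloud so far in this round. The holdings

$$\min\Big\{1,\ \frac{y_{jt}+z_t\mathbf 1[j=1]}{1-x}\Big\},\qquad j\le n,$$

define a feasible simple algorithm on the old clouds, because the new cloud holds at most $x+z_t$. Feed the old clouds an instance on which this algorithm pays at least $rQ+B$, where $Q\le M$ is the optimum of that instance. Put $h=(Q+1)/d$, and replace $\xi$ by $\min\{\xi+h,1\}$.

Let $A$ be the real algorithm's cost on the old clouds in this round, and let $z$ be the final $z_t$. The derived algorithm pays at most $\sum_{j\le n}d_j+(A+Mz)/(1-x)$. Therefore

$$A+Mz\ge(1-x)\,r(Q+1)\ge(1-p)\,rhd.\tag{4}$$

*2) The offline solution.* After all $N$ rounds, give each round a label $o\in\{0,1\}$. Set $o=1$ exactly when, from that round onward, the first round ending with $\xi\in\{0,1\}$ exists and ends with $\xi=1$. The initial label is 0. A round ending at 0 has label 0, and a round ending at 1 has label 1. Between rounds, the label can rise only at $\xi=0$ and fall only at $\xi=1$.

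In a price round, set $\kappa=1$ if $o=1$ and $\kappa=\rho$ if $o=0$. This does not affect the algorithm, which never sees $\kappa$.

When $o=1$, the offline solution holds one unit at the new cloud and nothing else. When $o=0$, it holds nothing in a price round and serves a load round optimally on the old clouds. Hence $\mathrm{OPT}/d\le Z$, where $Z$ charges $ho$ per price round, $h(1-o)$ per load round, and 1 per rise of the label.

*3) The online cost.* Define a reference cost $W$. A price round contributes $h\kappa p$. A load round contributes $hr(1-p)$ plus the increase of $\psi(\xi)$.

Let $V\le\mathrm{ALG}/d$ be the total upward movement at the new cloud. It also bounds the total downward movement there. Consider a maximal run of load rounds that takes $\xi_1$ to $\xi_2$. It starts with holding at most $\psi(\xi_1)$. Unless it ends the instance, it finishes with holding above $\psi(\xi_2)$. So the increases of $\psi$ add up to at most $V+1$.

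In a price round, the operating cost is at least $\kappa p$ minus $\rho$ times the downward movement. Together with (4), this gives

$$W\le\Big(1+\frac{M+\rho}d\Big)\frac{\mathrm{ALG}}d+1.\tag{5}$$

Also, every round contributes at least $\epsilon h$ to $W$, where $\epsilon=\min\{\psi(0),\,r(1-\psi(1))\}>0$.

*4) The comparison.* Let $\Psi=R\big[\int_0^\xi q(\psi)+o(1-\xi)\big]$. It is bounded and initially zero. A rise of the label adds $R$ to $\Psi$, and a fall adds 0.

In a price round, $\xi$ falls by at most $h\nu$, and by exactly $h\nu$ if $o=1$. The change in $W+\Psi$ is therefore at least

$$h\kappa p-h\nu R\big(q(p)-o\big)-O(h^2)=Rho-O(h^2).$$

In a load round, $\xi$ rises by some $h'\le h$, with $h'=h$ if $o=0$. The change is at least

$$h'\big[r(1-p)+F(p)+Rq(p)-Ro\big]-O(h^2)\ge Rh(1-o)-O(h^2).$$

Since $h=O(1/d)$ and $\sum h\le W/\epsilon$, summing gives $(1+O(1/d))W\ge RZ-O(1)$. By (5),

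$$(1+O(1/d))\,\mathrm{ALG}\ge R\,\mathrm{OPT}-O(d).$$

Fix $R''\in(R',R)$, and then fix $d$ so large that $\mathrm{ALG}\ge R''\mathrm{OPT}-O(d)$. It follows that

$$\mathrm{ALG}-R'\,\mathrm{OPT}\ge(1-R'/R'')\,\mathrm{ALG}-O(d).$$

By (5) and $W\ge\epsilon N/d$, the right side tends to infinity with $N$, uniformly over algorithms. The instance has at most $NT_0$ slots. ∎

**Lemma 11.** *There is an absolute constant $C_1$ such that, for every integer $E\ge1$, the value $\rho+E$ is $n$-forced for some $n\le C_1K(E)$.*

*Proof.* Suppose $r\in(\rho-1,\rho+E]$ is $n$-forced. Put $K=K(E)$ and $R=r+1/K$. By (1) and $R\ge\rho-1$,

$$R-r(1-p)-Rq(p)\le\frac1K+Ep+\rho p^2\le\Big(\frac1K+Ep\Big)\Big(1+\frac{\rho p}E\Big)=:F(p).$$

Since $0<\rho/(EK)<E$,

$$\int_0^1\frac{dp}{F(p)}=\frac1{E-\rho/(EK)}\ln\frac{1+EK}{1+\rho/E}>\frac1E\ln\frac{E^2K}{E+\rho}=1 .$$

By Lemma 10, $r+1/(2K)$ is $(n+1)$-forced.

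Lemma 8 gives a forced value above $\rho-1$ with $\lceil\rho\rceil$ clouds. For $i=1,\dots,E$ in turn, at most $\lceil4K(i)\rceil$ further clouds raise the forced value to at least $\rho+i$. The total is $O(K(E))$, because $K(E)\ge\rho+E$ and $\sum_{i\le E}e^i/i^2=O(e^E/E^2)$. ∎

### D. Proof of Theorem 1

By Theorem 2 and Lemma 2, $r^*\le\sigma R$ for every admissible $R$. By Lemma 7, $r^*\ge\sigma r$ for every $r$ that is forced with at most $k$ clouds.

Part 1 follows from Lemmas 6(a) and 9. Part 3 follows from Lemmas 6(c) and 8. Part 3 implies part 2 when $k\le\rho$, since then $H=O(1)$.

Now let $k>\rho$. Then $0\le\rho-\rho_k<1$ and $\ln2\le L\le H\le3L$. Also,

$$e^H=\Big(1+\frac k\rho\Big)(1+L)\min\{\rho,1+L\},\qquad\rho+H=\Theta\big(\max\{\rho,1+L\}\big).$$

Hence $K(H)=\Theta(\rho+k)=\Theta(k)$, with absolute constants. Let $c\ge3$ be a sufficiently large absolute constant.

For the upper bound, $K(H+c)\ge K(H)\,e^c/(1+c/\ln2)^2\ge9k$. So $\rho+H+c+1$ is admissible by Lemma 6(b).

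For the lower bound, let $E=\lfloor H-c\rfloor$. If $E<3$, then $H=O(1)$ and Lemma 8 suffices. Otherwise, $(\ln K)'\ge1/3$ on $[3,\infty)$ gives $C_1K(E)\le C_1K(H)e^{-c/3}\le k$. Lemma 11 then yields $r^*/\sigma\ge\rho+E\ge\rho_k+H-c-1$. ∎

## V. Related Work

For cloud provisioning, the closest work is [1], which builds on the multi-tier algorithm of [6]. Zhang, Zheng and Shroff [7] apply regularization to power-proportional data centers. Decomposing a workload into levels is an established technique [8], [9]. The constant $e/(e-1)$ is classical for ski rental [10] and for its additive multislope version [11]. Part 1 of Theorem 1 extends it to uncertain, time-varying prices on dependent resources.

For covering problems, regularized updates with precedence constraints are due to Buchbinder, Chen and Naor [2], and Lemma 5 follows that tradition. Shi, Lin and Jiao [3] combine regularization with exact look-ahead. Bhattacharya, Buchbinder, Levin and Saranurak [4] obtain scale-free ratios that are logarithmic in row sparsity. Our levels $\Lambda_v(S)$ play a role similar to their constraint-dependent shifts. A cut in our problem can involve every cloud even when $k=2$, so row sparsity does not give a bound in terms of $k$. The nested sets of Step 2 are familiar from parametric flow [12].

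For metrical task systems, the additive form $\rho+O(\log k)$ has precedents. It appears for unfair task systems on uniform spaces [13]. For one edge cloud with unit workload, it also follows from algorithms that are 1-competitive in operating cost and logarithmically competitive in movement [2], [5]. Lemma 10 adapts the separated-scale recursion of Karloff, Rabani and Ravid [14] and the unfair two-state analysis of [15], [16]. In an unfair system the online player pays inflated prices everywhere. Here it pays the same price as the offline solution wherever the two overlap. The function $q$ accounts for this difference, which produces the square root at $k=1$, the coefficient $1-1/k$, and $\ln(1+k/\rho)$ in place of $\ln k$.

## VI. Conclusion

For controllers that see only predictions with bounded multiplicative error, we determined the optimal competitive ratio exactly when each edge cloud uses one core cloud. With more choices and with headroom, we determined it within an additive constant times the workload error. Without headroom, the same algorithm is still competitive against the best schedule that serves every workload consistent with the predictions. We did not optimize the additive constant. The exact ratio for $k\ge2$ remains open, as does the ratio when true prices are revealed after each slot.
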